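\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition*}{Definition}
\newtheorem*{assumptions*}{Assumptions}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SSE}{\operatorname{SSE}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\begin{flushleft}
{\Large\bfseries A Short Proof of the Gain Bounds for Penalized Ensemble Kalman Filters}

\medskip
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}
The penalized ensemble Kalman filter (PEnKF) of Hou, Lawrence and Hero builds its gain from a graphical lasso estimate of the forecast covariance. Their main theorem bounds the squared error of this gain, and its proof rests on the primal-dual witness analysis of the graphical lasso. We replace that analysis with a two-case argument applied to each column of the optimality condition. The argument gives the same rates without a Taylor expansion, a fixed point or an incoherence condition, and it needs no relation between the ensemble size and the sparsity. The original statement is informal, and we show by examples that its two claims need side conditions if they are read literally. We also prove the literal claims under such conditions.

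\section{Introduction}

An ensemble Kalman filter (EnKF) merges observations into a forecast through a gain matrix, which it estimates from $n$ simulated states of dimension $p$. When simulation is expensive, $n$ is far below $p$, and the gain computed from the sample covariance is poor. Hou, Lawrence and Hero \cite{hou} proposed to compute it instead from an $\ell_1$ penalized estimate of the inverse covariance, known as the graphical lasso. The quantitative content of their Theorem 1 is that the sum of squared errors of the new gain is $O((s+p)\lambda^2)$, where $\lambda$ is the penalty and $s$ counts the interacting pairs of state variables. In this paper we prove that theorem from scratch, using only matrix algebra and moment inequalities for scalar averages.

\subsection*{Related Work}

The proof in \cite{hou} transfers two earlier results to the gain. For the sample covariance it uses Vershynin's bounds \cite{vershynin2012}. For the graphical lasso it uses the theorem of Ravikumar, Wainwright, Raskutti and Yu \cite{ravikumar}, which is where the difficulty lies. That theorem is proved by solving an auxiliary problem on the true support, expanding a matrix inverse in a series, locating the auxiliary solution with Brouwer's theorem, and checking dual feasibility by incoherence.

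The shortest alternative that we know is the argument of Rothman, Bickel, Levina and Zhu \cite{rothman}; see also \cite{jankova}. It expands the log-determinant to second order, bounds the Hessian on a small Frobenius ball, and confines the minimizer to that ball by convexity. It asks only for bounded eigenvalues of the covariance, but it needs $(s+p)\lambda^2$ to be small. This excludes ensembles with $n<p$.

Several of our ingredients have appeared before. We measure error by the symmetrized Bregman divergence, which was combined with optimality conditions by Sun, Tan, Liu and Zhang \cite{sun}, and by Soloff, Guntuboyina and Jordan \cite{soloff} for a sign-constrained estimator. Zhuang and Lederer \cite{zhuang} obtain a divergence bound that is linear in $\lambda$, and the bound of order $p\lambda$ below is of that type. Bounding entrywise errors through the $\ell_1$ norms of columns is the idea behind the CLIME analysis of Cai, Liu and Luo \cite{clime}, whose estimator has short columns by construction. Perturbation estimates for the gain like Lemma \ref{lem:gain} are standard \cite{kwiatkowski,alghattas}.

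\subsection*{Proposed Proof}

The squared error of the gain is at most a constant times the symmetrized divergence, and this divergence is a sum over the entries of the estimated inverse covariance. A column with small $\ell_1$ norm is accurate in every entry. We never show that all columns are of this kind, because \emph{a column with large $\ell_1$ norm contributes a negative amount to the sum}. This observation, which we have not seen elsewhere, removes the need to localize the estimator before bounding its error.

\subsubsection*{Outline}

Section 2 fixes the model and the estimator. Section 3 states the results and relates them to the wording of \cite{hou}. Section 4 gives two examples that limit how that wording can be read. The proofs are in the appendix, where Lemma \ref{lem:col} is the main step.

\section{Background}

We consider one analysis step. A state $x\in\mathbb{R}^p$ is observed as $Hx+\epsilon\in\mathbb{R}^r$, where $\epsilon$ has covariance $R\succ0$, and $\|H\|_2$ and $\|R^{-1}\|_2$ are bounded. The dynamics enter only through the forecast ensemble $a^1,\dots,a^n$, with $n,p\ge2$. Its members are independent copies of a vector $a$ with covariance $P\succ0$, which is the setting of the results invoked in \cite{hou}. We write $\Omega=P^{-1}$. This matrix has $p+2s$ non-zero entries, with at most $d\ge1$ of them off the diagonal in any row.

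There are two tail conditions, each with its own noise level $\tau$. For a constant $\sigma$ and every coordinate $i$, they are
\begin{align*}
\text{sub-Gaussian:}\quad&\|a_i-\Ex a_i\|_{L^q}\le\sigma\sqrt q\ \text{ for all }q\ge2, &\tau&=\sqrt{3\log(p)/n},\\
\text{bounded $4m^{\rm th}$ moments:}\quad&\|a_i-\Ex a_i\|_{L^{4m}}\le\sigma\ \text{ for a fixed }m\ge1, &\tau&=\sqrt{p^{3/m}/n}.
\end{align*}
The constants $C$, and those hidden in $O$, $\lesssim$ and $\asymp$, do not depend on $n,p,r,s,d$. Matrix norms are defined in the appendix.

\subsection{Ensemble Kalman Filter}

For a matrix $M\succeq0$, put
\[
V_M=HMH^T+R,\qquad K(M)=MH^TV_M^{-1}.
\]
The true gain is $K=K(P)$. The EnKF uses $\hat K=K(S)$, where $S=\frac1{n-1}\sum_k(a^k-\bar a)(a^k-\bar a)^T$ and $\bar a$ is the ensemble mean. The sum of squared errors of an estimate $K'$ is $\SSE(K')=\|K'-K\|_F^2$.

\subsection{Bregman Divergence and the $\ell_1$ Penalty}

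For $\lambda>0$, let $\Theta$ be the positive definite minimizer of
\begin{equation}\label{objective}
-\log\det\Theta+\tr(\Theta S)+\lambda\|\Theta\|_1 ,
\end{equation}
where, as in \cite{hou}, every entry is penalized. The objective is strictly convex with compact sublevel sets, so $\Theta$ exists and is unique. With $\tilde P=\Theta^{-1}$, it is characterized by the optimality condition
\begin{equation}\label{kkt}
\tilde P=S+\lambda Z,\qquad |Z_{ij}|\le1,\qquad Z_{ij}\Theta_{ij}=|\Theta_{ij}|.
\end{equation}
Let $E=\tilde P-P$, so that $\Omega-\Theta=\Omega E\Theta$. The symmetrized Bregman divergence of $-\log\det$ between $\Theta$ and $\Omega$ is
\begin{equation}\label{J}
J=\sum_{i,j}E_{ij}(\Omega_{ij}-\Theta_{ij})=\tr(E\Omega E\Theta)=\|P^{-1/2}E\tilde P^{-1/2}\|_F^2 .
\end{equation}

\section{$\ell_1$ Penalized Ensemble Kalman Filter}

The PEnKF uses the gain $\tilde K=K(\tilde P)$. From now on $\lambda\asymp\tau$, and $\lambda/\tau$ exceeds a sufficiently large constant, as is also required in \cite{ravikumar}. Under the regularity conditions (A1)--(A4) listed in the appendix, Theorem 1 of \cite{hou} makes two claims about the limit $n,p,s\to\infty$.
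\begin{enumerate}[label=(C\arabic*)]
\item With high probability, $\SSE(\tilde K)\lesssim\SSE(\hat K)$.
\item With high probability, $\SSE(\tilde K)\to0$ if $d\lambda\to0$. For the two tail conditions, this means $d^2\log p=o(n)$ and $d^2p^{3/m}=o(n)$ respectively.
\end{enumerate}
The proof given there consists of an upper bound for each gain. For $\tilde K$ the rate is $(s+p)\lambda^2$, with probability $1-1/p$. For $\hat K$ it is $p^2/n$ in the sub-Gaussian case and $(\log_2\log_2p)^4\,p\,(p/n)^{1-1/m}$ in the other case.

\subsection{Implications on the Kalman Gain Matrix}

\begin{theorem}\label{main}
Assume either tail condition, together with (A3) and (A4). With probability at least $1-1/p$,
\begin{equation}\label{rate}
\SSE(\tilde K)\le C\min\{(s+p)\lambda^2,\ p\lambda\},
\end{equation}
where $C$ does not depend on $H$. The sample gain satisfies
\begin{equation}\label{ratehat}
\Ex\,\SSE(\hat K)\le C\min\{p^2/n,\ p\}.
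\end{equation}
\end{theorem}

Since $\min\{p^2/n,p\}\le p(p/n)^{1-1/m}$, the theorem gives all the rates of \cite{hou} for the two gains, from fewer assumptions. It therefore gives (C1) in the sense in which it is derived there, as a comparison of rates. In particular, $(s+p)\lambda^2\lesssim p^2/n$ as soon as $(s+p)\log p\lesssim p^2$ in the sub-Gaussian case, or $(s+p)p^{3/m}\lesssim p^2$ in the other case. As for (C2), the error per state variable, $\SSE(\tilde K)/p$, tends to zero at the stated sample size, and indeed whenever $\lambda\to0$. The total error tends to zero when $(s+p)\lambda^2\to0$.

The literal claims do not follow from these upper bounds, here or in \cite{hou}, and Section \ref{examples} shows that both can fail. They do hold under conditions on what is observed, by the following supplement. Theorem \ref{main} does not depend on it.

\begin{theorem}\label{literal}
Assume either tail condition, together with (A1), (A3) and (A4), and let $n,p\to\infty$. The following statements hold with probability tending to one.
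\begin{enumerate}[label=(\alph*)]
\item If $d\lambda\to0$, then $\SSE(\tilde K)\le C\|H\|_F^2\,d^2\lambda^2$. Thus (C2) holds when $\|H\|_F$ is bounded.
\item Suppose that $r\asymp p$ and that the eigenvalues of $HH^T$ and $R$ lie between positive constants. If $n\le r/2$, then (C1) holds, and even $\SSE(\tilde K)\le C\lambda\SSE(\hat K)$. If $n>r/2$, then (C1) holds in the sub-Gaussian case, provided that $(s+p)\log p\lesssim p^2$ and that the tail bound holds for $v^Ta$ for every unit vector $v$.
\end{enumerate}
\end{theorem}

Part (a) covers a fixed number of observations. This is one reading of \cite{hou}, where $H$ is called constant and $\|H^TV_P^{-1}\|_F$ is treated as bounded. Part (b) covers the case in which a fixed fraction of the state is observed, as in the Lorenz 96 experiments of \cite{hou}.

\section{Examples}\label{examples}

In both examples we work on the event $\|S-P\|_{\max}\le\lambda/2$, which has probability at least $1-1/p$ by \eqref{event}. On this event, \eqref{kkt} gives $E_{jj}\ge\lambda/2$ for every $j$.

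\subsection{A Fully Observed System}

Let $a$ be centered Gaussian, let $P$ be block diagonal with blocks $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, let $H=R=I$, and suppose that $\lambda\le1/3$. Then $d=1$, $s=p/2$, and (A1)--(A4) hold with $\alpha=1$. The entries of $S$ outside the blocks are below $\lambda$ in absolute value, so solving \eqref{objective} block by block gives a solution of \eqref{kkt}. (This is the screening rule of \cite{witten,mazumder}.) Hence $\tilde P$ is block diagonal and $\|\tilde P\|_2\le3+3\lambda\le4$. From $E=(I+P)(\tilde K-K)(I+\tilde P)$ we get
\[
\SSE(\tilde K)\ge\|E\|_F^2/400\ge p\lambda^2/1600 .
\]
So the rate $(s+p)\lambda^2$ is attained. With the sub-Gaussian penalty and $n=p$, we have $d\lambda\to0$ while $\SSE(\tilde K)\gtrsim\log p$, and the literal (C2) fails. With the moment penalty, $m\le2$ and $n=p^4$, we have $\SSE(\tilde K)\gtrsim p^{5/2}/n$, and by \eqref{ratehat} the literal (C1) fails.

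\subsection{A System with One Observation}

The literal (C1) can also fail with the sub-Gaussian penalty. Let $a=\sqrt2\,(\xi g,(1-\xi)g')$, where $\xi$ is uniform on $\{0,1\}$, $g$ is standard normal, $g'\in\mathbb{R}^{p-1}$ is as in the first example, and the three are independent. Take $H=e_1^T$, $R=1$ and $n=p$. For $j>1$ we have $a_1a_j=0$, so $S_{j1}=-\frac n{n-1}\bar a_1\bar a_j$. By \eqref{lip},
\[
\SSE(\hat K)\lesssim\|(S-P)e_1\|_2^2=O_P(1/n+p/n^2)=O_P(1/n).
\]
However, the first entry of $\tilde K-K$ is $\tilde P_{11}/(1+\tilde P_{11})-1/2\ge\lambda/(8+2\lambda)$, so $\SSE(\tilde K)\gtrsim\log(p)/n$.

\section{Discussion}

The accuracy of the penalized gain follows directly from the optimality condition \eqref{kkt}. One does not have to recover the support of $\Omega$ or to bound the spectrum of $\Theta$ first. Lemmas \ref{lem:gain} and \ref{lem:col} are deterministic, and together they say that
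\[
\|S-P\|_{\max}\le\lambda/2\quad\Longrightarrow\quad
\SSE(\tilde K)\le7\,\|P\|_2\,\|R^{-1}\|_2\,\|\Omega\|_\infty^2\,(p+2s)\lambda^2 .
\]
The members of a running filter become dependent after the first update. Extending \eqref{rate} to that case would require only an entrywise bound on $S-P$, which we have not attempted.

\section*{Appendix}

\begin{definition*}\leavevmode
\begin{enumerate}[label=(D\arabic*)]
\item $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the sum and the maximum of the absolute entries. $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. For a symmetric matrix it bounds both the spectral norm and the operator norm on $\ell_1$.
\item $\cE$ is the set of ordered pairs $(i,j)$ with $\Omega_{ij}\ne0$, and $\cN$ is its complement. $\Gamma=P\otimes P$ is the Hessian of $-\log\det$ at $\Omega$, indexed by ordered pairs as in \cite{ravikumar}. It acts on $p\times p$ matrices by $X\mapsto PXP$.
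\end{enumerate}
\end{definition*}

\begin{lemma}\label{lem:gain}
We have $\SSE(\tilde K)\le\|P\|_2\|R^{-1}\|_2\,J$. Also, for every $M\succeq0$,
\begin{equation}\label{lip}
\SSE(K(M))\le\|P\|_2\|\Omega\|_2\|R^{-1}\|_2^2\,\|(M-P)H^T\|_F^2,\qquad
\|K(M)\|_F^2\le\|R^{-1}\|_2\tr M .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
The expression $(K(M)-K)V_M=(I-KH)MH^T-KR$ vanishes at $M=P$, so
\[
K(M)-K=(I-KH)(M-P)H^TV_M^{-1}.
\]
Using $PH^T=KV_P$, we find
\[
(I-KH)P(I-KH)^T=P-K(V_P+R)K^T\preceq P,\qquad
V_M^{-1}HMH^TV_M^{-1}\preceq V_M^{-1}\preceq R^{-1}.
\]
Hence $\|(I-KH)P^{1/2}\|_2^2\le\|P\|_2$ and $\|M^{1/2}H^TV_M^{-1}\|_2^2\le\|V_M^{-1}\|_2\le\|R^{-1}\|_2$. This gives \eqref{lip}. Taking $M=\tilde P$ and using the last form of $J$ in \eqref{J} gives the first claim.
\end{proof}

\begin{lemma}\label{lem:col}
Let $L=\|\Omega\|_\infty$. If $\|S-P\|_{\max}\le\lambda/2$, then $J\le\min\{7L^2(p+2s)\lambda^2,\ \tfrac32Lp\lambda\}$.
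\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:col}]
By \eqref{kkt}, $|E_{ij}|\le\frac32\lambda$ and $E_{ij}\Theta_{ij}\ge\frac12\lambda|\Theta_{ij}|$. So column $j$ of $\Theta$, which we call $\theta_j$, contributes to $J$ the amount
\[
J_j=\sum_iE_{ij}(\Omega_{ij}-\Theta_{ij})\le\tfrac12\lambda\,(3L-\|\theta_j\|_1).
\]
This proves the second bound. It also shows that $J_j<0$ if $\|\theta_j\|_1>3L$. If instead $\|\theta_j\|_1\le3L$, then
\[
|\Omega_{ij}-\Theta_{ij}|=|(\Omega E\theta_j)_i|\le L\cdot\tfrac32\lambda\cdot3L .
\]
Each term of $J_j$ is then at most $\frac{27}4L^2\lambda^2$, and the terms with $\Omega_{ij}=0$ are at most zero. In both cases, $J_j$ is at most $7L^2\lambda^2$ times the number of non-zero entries in column $j$ of $\Omega$. Now sum over $j$.
\end{proof}

\begin{assumptions*}
These are the regularity conditions of \cite{hou}, with constants $\alpha\in(0,1]$ and $\kappa$.
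\begin{enumerate}[label=(A\arabic*)]
\item $\|\Gamma_{\cN\cE}(\Gamma_{\cE\cE})^{-1}\|_\infty\le1-\alpha$.
\item The condition number of $P$ is bounded.
\item $\|P\|_\infty\le\kappa$ and $\|(\Gamma_{\cE\cE})^{-1}\|_\infty\le\kappa$.
\item $|\Omega_{ij}|\gtrsim\tau$ for all $(i,j)\in\cE$.
\end{enumerate}
\end{assumptions*}

We use two classical inequalities for the mean $\bar X$ of $n$ independent copies of a centered scalar $X$, valid for $q\ge2$ \cite[Chapters 2 and 15]{blm}. The Marcinkiewicz--Zygmund inequality gives $\|\bar X\|_{L^q}\le C_q\|X\|_{L^q}/\sqrt n$. If $\|X\|_{L^u}\le bu$ for all $u\ge2$, then Bernstein's inequality gives $\|\bar X\|_{L^q}\le Cb(\sqrt{q/n}+q/n)$.

\begin{proof}[Proof of Theorem \ref{main}]
We first check that $L$ is bounded. The matrix $X=\Omega e_je_j^T$ is supported on $\cE$, so $\Gamma_{\cE\cE}X_\cE=(PXP)_\cE=(e_je_j^TP)_\cE$. By (A3), $\|X\|_1\le\kappa^2$. Thus $\|\Omega\|_2\le L\le\kappa^2$. It follows from (A4) that $\tau=O(1)$, and this is our only use of (A4).

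Next we bound the entries of $S-P$. We may assume that $\Ex a=0$, and then
\begin{equation}\label{center}
(n-1)(S-P)=\sum_k\big(a^k(a^k)^T-P\big)-(n\bar a\bar a^T-P).
\end{equation}
Apply the scalar inequalities to the entries of the sum, and to both factors in $\|\bar a_i\bar a_j\|_{L^q}\le\|\bar a_i\|_{L^{2q}}\|\bar a_j\|_{L^{2q}}$. This gives
\begin{equation}\label{moment}
\|S_{ij}-P_{ij}\|_{L^q}\le C\sqrt{q/n}
\end{equation}
for $2\le q\le3\log p=O(n)$ in the sub-Gaussian case, and for $2\le q\le2m$ in the other case. By Markov's inequality, each entry exceeds $Cp^{3/q}\sqrt{q/n}$ in absolute value with probability at most $p^{-3}$. Taking $q=3\log p$ or $q=2m$ and summing over the entries, we get
\begin{equation}\label{event}
\|S-P\|_{\max}\le C_0\tau\quad\text{with probability at least }1-1/p
\end{equation}
for a constant $C_0$.

If $\lambda\ge2C_0\tau$, Lemmas \ref{lem:gain} and \ref{lem:col} give \eqref{rate} on this event. The two bounds in \eqref{ratehat} follow from the two bounds in \eqref{lip}, because $\Ex\|S-P\|_F^2\le Cp^2/n$ by \eqref{moment} and $\Ex\tr S=\tr P\le\kappa p$.
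\end{proof}

The rest of the appendix concerns only the supplement. Part (a) needs a spectral norm bound on $E$ of the kind proved in \cite{ravikumar}. We derive it by a continuity argument, together with the Schur complement step that is used for the lasso in \cite[Chapter 7]{buhlmann}.

\begin{proof}[Proof of Theorem \ref{literal}(a)]
Take $\lambda\ge4C_0\tau/\alpha$ and work on the event \eqref{event}. For $t\in[0,1]$, let $f_t$ be the objective \eqref{objective} with $(S,\lambda)$ replaced by $(P+t(S-P),t\lambda)$, and let $\Theta_t$ be its minimizer. Since $f_t$ increases with $t$, these unique minimizers lie in the compact set $\{f_0\le f_1(\Omega)\}$. They therefore move continuously from $\Theta_0=\Omega$ to $\Theta_1=\Theta$. Let $E$ and $Z$ now refer to $\Theta_t$, and put $\Delta=\Omega-\Theta_t$ and $\eta(t)=\|P\Delta\|_\infty$. Then
\begin{equation}\label{path}
t(S-P)+t\lambda Z=E=P\Delta P+P\Delta E .
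\end{equation}

Suppose that $t>0$ and $\eta(t)\le\alpha/8$. Since $\|E\|_{\max}\le2t\lambda$, \eqref{path} says that $\Gamma\Delta=t\lambda U$ with $\|U-Z\|_{\max}\le\alpha/2$. Put $B=\Gamma_{\cN\cE}(\Gamma_{\cE\cE})^{-1}$ and eliminate $\Delta_\cE$ to get
\[
(\Gamma_{\cN\cN}-B\Gamma_{\cE\cN})\Delta_\cN=t\lambda\,(U_\cN-BU_\cE).
\]
The Schur complement on the left is positive definite, and $\langle\Delta_\cN,Z_\cN\rangle=-\|\Delta_\cN\|_1$. Taking the inner product with $\Delta_\cN$ and using (A1) gives
\[
0\le\big(-1+\tfrac\alpha2+(1-\alpha)(1+\tfrac\alpha2)\big)\|\Delta_\cN\|_1=-\tfrac{\alpha^2}2\|\Delta_\cN\|_1 .
\]
So $\Delta_\cN=0$, and the entries of $\Delta_\cE=t\lambda(\Gamma_{\cE\cE})^{-1}U_\cE$ are at most $\frac32\kappa\lambda$ in absolute value. Each row has at most $2d$ of them, so $\eta(t)\le3\kappa^2d\lambda$.

Once $3\kappa^2d\lambda<\alpha/8$, the continuous function $\eta$ starts at zero and cannot take the value $\alpha/8$. Hence $\eta(1)\le3\kappa^2d\lambda$. At $t=1$, \eqref{path} gives $\|E\|_\infty\le\eta(1)(\kappa+\|E\|_\infty)$, so $\|E\|_2\le6\kappa^3d\lambda$. Now apply \eqref{lip} with $\|EH^T\|_F\le\|E\|_2\|H\|_F$.
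\end{proof}

\begin{proof}[Proof of Theorem \ref{literal}(b)]
By \eqref{rate} and $\lambda=O(1)$, it is enough to show that $\SSE(\hat K)\gtrsim p$ when $n\le r/2$, and that $\SSE(\hat K)\gtrsim p^2/n$ when $n>r/2$.

Let $n\le r/2$. The rank of $\hat K$ is below $n$, so $\hat K$ vanishes on at least $r/2$ orthonormal vectors $v$. Each of them has $\|Kv\|_2=\|PH^TV_P^{-1}v\|_2\gtrsim1$, which proves the first bound.

Let $n>r/2$, and assume that $\Ex a=0$. An $n\times p$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm has spectral norm $O(\sqrt n+\sqrt p)$ with probability at least $1-2e^{-p}$ \cite[Theorem 4.6.1]{vershynin2018}. For the rows $P^{-1/2}a^k$, this gives $\|S\|_2=O(1)$. The identity
\[
G:=H(S-P)H^T=V_PR^{-1}H(\hat K-K)V_S
\]
then shows that $\SSE(\hat K)\gtrsim\|G\|_F^2$. Put $y_k=Ha^k$ and $Y_k=y_ky_k^T-HPH^T$. By \eqref{center}, $(n-1)G$ differs from $\sum_kY_k$ by $O_P(p)$ in Frobenius norm. Expand
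\[
\Big\|\sum_kY_k\Big\|_F^2=\sum_k\|Y_k\|_F^2+2\sum_{k<l}\langle Y_k,Y_l\rangle .
\]
We have $\|Y_k\|_F\ge\|y_k\|_2^2-O(\sqrt p)$, and the average of the $\|y_k\|_2^2$ is $\tr(HPH^T)+O_P(p/\sqrt n)$, where the trace has order $p$. By Cauchy--Schwarz, the first sum is $\gtrsim np^2$ with probability tending to one. The terms of the second sum are centered and uncorrelated. Centering can only lower a second moment, so their variance is at most $\Ex(y_1^Ty_2)^4\lesssim\Ex\|y_1\|_2^4\lesssim p^2$. The second sum is therefore $O_P(np)$, and $\|G\|_F^2\gtrsim p^2/n$ with probability tending to one.
\end{proof}

\end{document}
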